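\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Universal Approximation by a Single-Layer Transformer with a Fixed Feed-Forward Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Transformer block combines attention with a feed-forward network. Universal approximation theorems for one block usually leave the approximation to the feed-forward network, which grows as the error shrinks. We determine how much feed-forward computation is needed when the number of heads grows instead. For tokens in $\R^d$, one softmax attention layer followed by a maximum of $d$ coordinates approximates every continuous function uniformly on compact sets. The maximum can be replaced by $2d-1$ ReLU neurons with weights $\pm1$. The token embedding is linear, and the feed-forward network is independent of the target, the accuracy, and the sequence length $n$. We also prove lower bounds that hold for any number of heads and any weights. For $d\ge2$ and $n>2d^2$, the least number of terms in the maximum is exactly $1$ for approximation in probability, $2$ for approximation in $L^p$, and $d$ for uniform approximation. Among all piecewise affine feed-forward networks, the least number of pieces for uniform universality is $\Theta(\min(n,d))$.
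\end{abstract}

\section{Introduction}
The Transformer \cite{vaswani} alternates two operations: self-attention, which mixes tokens, and a feed-forward network, which processes each token separately. Feed-forward networks are universal approximators \cite{cybenko}, and most universality proofs for Transformers rest on this fact. Attention gathers the input, and a feed-forward part of growing depth \cite{yun} or width \cite{kajitsuka,defeo} approximates the target. Such proofs say little about what attention itself can do.

Gumaan \cite{gumaan} proposed the opposite division of labor for a single block. Heads would recognize the cells of a fine partition and return stored values, and the feed-forward network could be the identity. That argument assumes that each cell is linearly separated from the rest by a margin, which fails on a connected domain. It nevertheless raises a basic question: \emph{with enough heads, how small can the feed-forward network be?} Existing results that remove or bound this network change the architecture. They use a second attention layer or a further softmax \cite{hu}, a preliminary linear layer that mixes tokens \cite{liu}, or a specially designed activation on both sides of the attention layer \cite{li}.

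We answer the question for one softmax attention layer with a linear token embedding. For tokens in $\R^d$, a single maxout unit \cite{maxout} of rank $d$ per output coordinate gives uniform universality at every sequence length $n\ge2$. For long sequences, rank $d-1$ does not. A fixed layer of $2d-1$ ReLU neurons also suffices. One neuron is enough in $L^p$, and none is needed if a set of small probability may be discarded. Thus the lookup proposed in \cite{gumaan} is achievable in probability and impossible uniformly. Section~II develops the analytic tools, and Section~III connects them to attention. Section~IV proves the inductive step of the construction. Section~V states and proves the theorems, Section~VI discusses consequences and limits, and Section~VII concludes.

\section{Mathematical Foundations}
Fix integers $N,d\ge1$ and a cube $B=[-R,R]^N$. We view $Y\in B^d$ as an $N\times d$ matrix with columns $Y_1,\dots,Y_d$. Later its rows will be the tokens other than the query. We write $\rho(t)=\max(t,0)$.

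\subsection{Ridge Functions of a Matrix}
For a compact metric space $\Omega$ of parameters, let $\cR(\Omega)$ be the closed linear span in $C(B^d\times\Omega)$ of the functions
\begin{equation}\label{eq:gen}
\psi(\omega)\exp(b^TYa),\quad \psi\in C(\Omega),\ b\in\R^N,\ a\in\R^d .
\end{equation}
The Stone--Weierstrass theorem gives two facts.
\begin{itemize}
\item[(R1)] $\cR(\Omega)$ contains $F(Ya,\omega)$ for every $a\in\R^d$ and every continuous $F$. In particular, it contains all continuous functions of one column and $\omega$.
\item[(R2)] Every $G(Y,y,\omega)$ in $\cR(B\times\Omega)$ is a uniform limit of finite sums $\sum_s h_s(y)g_s(Y,\omega)$ with $h_s\in C(B)$ and $g_s\in\cR(\Omega)$. For fixed $y$, it belongs to $\cR(\Omega)$.
\end{itemize}

We will also use the following operation, which we call \emph{damping}. Let $g,s\in\cR(\Omega)$ with $s\ge0$, let $F$ be continuous, and suppose that $g<F$ on $\{s=0\}$. Then $g-\Lambda s<F$ everywhere for large $\Lambda$, because $s$ is bounded away from zero on the compact set $\{g\ge F\}$. The new function lies in $\cR(\Omega)$ and equals $g$ on $\{s=0\}$. By (R1), this zero set can be $\{Y_\ell\in C\}$ for any column $\ell$ and any compact $C\subseteq B$.

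\subsection{Multiplication by a Function of One Column}
The space $\cR(\Omega)$ is not closed under multiplication in general. It does allow multiplication by a function of one column, at points where that function is nearly flat. For a smooth $\theta:\R^N\to\R$, put
\[
[\theta]_L(y)=\max_{1\le|\alpha|\le L}|\partial^\alpha\theta(y)| .
\]

\begin{lemma}[Multiplication]\label{lem:mult}
Fix a column $\ell$, a function $g\in\cR(\Omega)$, and $\epsilon>0$. There are $L$ and $A$ such that, for every smooth $\theta$, some $\tilde g\in\cR(\Omega)$ satisfies
\[
|\tilde g-\theta(Y_\ell)g|\le\epsilon|\theta(Y_\ell)|+A[\theta]_L(Y_\ell)
\]
at every point.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:gen} shows that $g$ is within $\epsilon$ of a finite sum of terms $\psi(\omega)(b^TYa)^k$. For one such term, let
\[
F_t=\psi(\omega)\,\theta(Y_\ell+tYa)\,\big(b^T(Y_\ell+tYa)\big)^k .
\]
This is a function of $Y(e_\ell+ta)$ and $\omega$, so it lies in $\cR(\Omega)$. Hence so does $\frac1{k!}\partial_t^kF_t|_{t=0}$, a uniform limit of difference quotients. In its Leibniz expansion, the term in which no derivative falls on $\theta$ is $\theta(Y_\ell)\psi(\omega)(b^TYa)^k$. Every other term is a derivative of $\theta$ at $Y_\ell$, of order between $1$ and $k$, times a bounded function that does not depend on $\theta$. Summing over the finitely many terms gives $\tilde g$.
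\end{proof}

\begin{lemma}[Patching]\label{lem:patch}
Fix a column $\ell$ and $\epsilon>0$. Let $P_1,\dots,P_s\subseteq B$ be disjoint compact sets and let $g_1,\dots,g_s\in\cR(\Omega)$. Some $g\in\cR(\Omega)$ satisfies $|g-g_k|<\epsilon$ whenever $Y_\ell\in P_k$, for every $k$.
\end{lemma}

\begin{proof}
Choose a smooth $\theta_k$ equal to $1$ near $P_k$ and to $0$ near the other sets. Apply Lemma~\ref{lem:mult} to $g_k$ and $\theta_k$ with tolerance $\epsilon/2$, and sum over $k$.
\end{proof}

\subsection{Flattening Continuous Functions}
Call a set a \emph{$\delta$-dust} if it is a finite, possibly empty, union of disjoint compact pieces of diameter less than $\delta$. The next lemma says that a small perturbation makes any continuous function nearly flat outside a dust.

\begin{lemma}[Flattening]\label{lem:flat}
Let $h_1,\dots,h_s\in C(B)$, $L\ge1$, and $\eta,\delta>0$. There are smooth functions $\theta_k$ on $\R^N$ and pairwise disjoint $\delta$-dusts $Z_k\subseteq B$ such that
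\[
|\theta_k-h_k|<\eta\ \text{ on }B,\qquad [\theta_k]_L<\eta\ \text{ on }B\setminus Z_k .
\]
\end{lemma}

\begin{proof}
Decrease $\delta$ so that each $h_k$ varies by less than $\eta/2$ on sets of diameter less than $\delta$. We construct the pairs $(\theta_k,Z_k)$ in order. Let $Z$ be the union of the earlier dusts, which is itself a $\delta$-dust.

Cover $B$ by finitely many open sets $O_v$ of diameter less than $\delta$, each meeting $B$. For these, take pairwise disjoint neighborhoods of the pieces of $Z$, together with balls that miss $Z$. Choose nonnegative $\chi_v\in C_c^\infty(O_v)$ with $\sum_v\chi_v=1$ near $B$, and points $y_v\in O_v\cap B$. The smooth function
\[
h=\sum_v h_k(y_v)\chi_v
\]
is within $\eta/2$ of $h_k$ on $B$. Each point of $Z$ lies in only one $O_v$, so $h(Z)$ is finite.

Given $\tau>0$, choose pairwise disjoint compact sets $I_v\subseteq\R\setminus h(Z)$ and smooth functions $S_v:\R\to\R$ such that $S_v$ is locally constant outside $I_v$ and $|S_v(t)-t|\le\tau$ on $h(B)$. To obtain them, take fine staircases whose finitely many jump points are all distinct and avoid $h(Z)$, and smooth each jump within a short interval. Set
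\begin{align*}
\theta_k&=\sum_v\chi_v\,S_v(h),\\
Z_k&=\bigcup_v\big(B\cap\supp\chi_v\cap h^{-1}(I_v)\big).
\end{align*}
The sets in this union are compact, have diameter less than $\delta$, and are disjoint from each other and from $Z$. Also $|\theta_k-h|\le\tau$ on $B$.

Let $y\in B\setminus Z_k$. For each $v$, either $\chi_v$ vanishes near $y$ or $S_v(h)$ is constant near $y$. For $|\alpha|\ge1$ we have $\sum_v\partial^\alpha\chi_v(y)=0$, and therefore
\[
\partial^\alpha\theta_k(y)=\sum_v\partial^\alpha\chi_v(y)\big(S_v(h(y))-h(y)\big).
\]
The $\chi_v$ do not depend on $\tau$. A small enough $\tau$ thus gives both estimates.
\end{proof}

\section{Attention Heads and Their Span}
Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, with $n\ge2$. A \emph{single-layer Transformer} embeds each token as $z_j=Ex_j+\pi_j$, where $E$ is linear and $\pi_j$ is a positional vector. It then computes
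\begin{align}
\alpha^h_{ij}&=\operatorname{softmax}_j\langle W^Q_hz_i,W^K_hz_j\rangle,\notag\\
u_i&=z_i+\sum_h W^O_h\sum_{j=1}^n\alpha^h_{ij}W^V_hz_j,\label{eq:model}\\
T(X)_i&=\Phi(u_i)\in\R^r.\notag
\end{align}
The \emph{feed-forward map} $\Phi$ comprises the feed-forward network, its skip connection, and the linear readout. As in \cite{yun,defeo}, there is no layer normalization, and the number of heads is not tied to the embedding dimension. The usual scaling of the scores is absorbed in $W^Q_h$.

Our lower bounds cover every model of this form. Our constructions use only the fixed embedding
\begin{equation}\label{eq:embed}
z_j=(x_j,\ \cos(j-1),\ 1,\ 0,\dots,0),
\end{equation}
which contains one coordinate of the usual sinusoidal encoding. We call the final coordinates \emph{registers}.

Put $\lambda_j=1-\cos(j-1)$, a linear function of $z_j$. For $a,c\in\R^d$ and $\tau,\beta\in\R$, consider the head with
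\begin{itemize}
\item query $(1,\ c\cdot x_i+\tau\lambda_i-\beta)$,
\item key $(a\cdot x_j,\ \lambda_j)$,
\item scalar value $\lambda_j$.
\end{itemize}
Its output is a function of $(X,i)$. Let $K=[-R,R]^{n\times d}$, and let $\cH$ be the closed linear span of these outputs in $C(K\times\{1,\dots,n\})$. Using separate heads for separate registers, we can make each register of $u_i$ approximate any chosen element of $\cH$ uniformly.

Take $N=n-1$ and $\Omega_0=[-R,R]^d$, and write $X_{-i}$ for $X$ without row $i$.

\begin{lemma}[Span of the Heads]\label{lem:heads}
If $g_1,\dots,g_n\in\cR(\Omega_0)$, then $(X,i)\mapsto g_i(X_{-i},x_i)$ belongs to $\cH$.
\end{lemma}

\begin{proof}
We have $\lambda_1=0$. The numbers $\lambda_2,\dots,\lambda_n$ are positive and linearly independent over $\mathbb Q$. Indeed, a rational relation would make $e^{\mathrm i}$ algebraic, contrary to Lindemann's theorem.

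Fix $a,c,\tau$, and for $j\ge2$ put
\[
t_j=\exp\big(a\cdot(x_j-x_1)+\lambda_j(c\cdot x_i+\tau\lambda_i)\big).
\]
For large $\beta$, the output of the head is
\begin{equation}\label{eq:series}
\frac{\sum_{j\ge2}\lambda_je^{-\beta\lambda_j}t_j}{1+\sum_{j\ge2}e^{-\beta\lambda_j}t_j}
=\sum_{\nu\ne0}\gamma_\nu\,e^{-\beta\,\nu\cdot\lambda}\,t^\nu ,
\end{equation}
where $\nu=(\nu_2,\dots,\nu_n)$ runs over nonnegative integer vectors and
\[
\gamma_\nu=(-1)^{|\nu|-1}\frac{(|\nu|-1)!}{\nu!}\,(\nu\cdot\lambda)\ne0 .
\]
This follows by applying $\sum_j\lambda_js_j\partial_{s_j}$ to the power series of $\log(1+\sum_js_j)$. For large $\beta$, the series converges absolutely in the uniform norm.

The exponents $\nu\cdot\lambda$ are distinct, and only finitely many lie below any bound. List them in increasing order, and suppose that the monomials preceding $t^\nu$ lie in $\cH$. Subtract their terms from \eqref{eq:series}, multiply by $e^{\beta\,\nu\cdot\lambda}$, and let $\beta\to\infty$. By dominated convergence, the uniform limit is $\gamma_\nu t^\nu$. By induction, $t^\nu\in\cH$ for all $\nu\ne0$. Rescaling $c$ and $\tau$ by $\nu\cdot\lambda$, we find that $\cH$ contains
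\begin{equation}\label{eq:exps}
\exp\Big(\sum_{j\ge2}\nu_j\,a\cdot(x_j-x_1)+c\cdot x_i+\tau\lambda_i\Big)
\end{equation}
for all $\nu\ne0$, $c$, and $\tau$.

For fixed $a$, these are positive functions of $(Xa,x_i,i)$, and the family is closed under multiplication. It also separates such triples. Varying $c$ and $\tau$ determines $x_i$ and $i$. Taking $\nu$ to be a unit vector determines the differences $a\cdot(x_j-x_1)$, which together with $a\cdot x_i$ determine $Xa$. By the Stone--Weierstrass theorem for algebras with no common zero, $\cH$ contains every continuous function of $(Xa,x_i,i)$. This includes the function that equals a generator \eqref{eq:gen} at one position and vanishes at the others. Sums and limits give the lemma.
\end{proof}

\section{Substitution and Feed-Forward Units}
By (R1), attention can approximate any function of one column when the other columns are treated as parameters. We now replace such a parameter by an actual column of the input. Throughout this section, fix a column $\ell$, a tolerance $\epsilon>0$, and functions $G_1,\dots,G_m\in\cR(B\times\Omega)$. Put
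\[
H_k(Y,\omega)=G_k(Y,Y_\ell,\omega).
\]
The $H_k$ need not belong to $\cR(\Omega)$. However, each can be approximated outside its own exceptional set, and one spare function serves on all these sets.

\begin{lemma}[One Spare Function]\label{lem:spare}
There are compact sets $Z_1,\dots,Z_m\subseteq B$, with pairwise disjoint compact neighborhoods $C_1,\dots,C_m$ in $B$, and functions $\tilde g_0,\dots,\tilde g_m\in\cR(\Omega)$ such that, for $1\le k\le m$,
\begin{align}
|\tilde g_k-H_k|&<\epsilon\quad\text{if }Y_\ell\notin Z_k,\label{eq:off}\\
|\tilde g_0-H_k|&<\epsilon\quad\text{if }Y_\ell\in C_k.\label{eq:on}
\end{align}
\end{lemma}

\begin{proof}
Choose $\delta$ so that each $G_k(Y,y,\omega)$ changes by less than $\epsilon/2$ when $y$ moves by less than $\delta$. By (R2), $G_k$ is within $\epsilon/2$ of a finite sum $\sum_sh_{ks}(y)g_{ks}$. Apply Lemma~\ref{lem:mult} to all the $g_{ks}$ with tolerance $\epsilon'$, and take common constants $L,A$. Then apply Lemma~\ref{lem:flat} to all the $h_{ks}$ at once, obtaining functions $\theta_{ks}$ and disjoint $\delta$-dusts $Z_{ks}$.

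For $Y_\ell\notin Z_{ks}$, the function $\tilde g_{ks}$ that Lemma~\ref{lem:mult} assigns to $\theta_{ks}$ differs from $h_{ks}(Y_\ell)g_{ks}$ by at most
\[
\epsilon'(\|h_{ks}\|_\infty+\eta)+A\eta+\eta\|g_{ks}\|_\infty .
\]
Choose first $\epsilon'$ and then $\eta$ small. Then \eqref{eq:off} holds for $\tilde g_k=\sum_s\tilde g_{ks}$ and $Z_k=\bigcup_sZ_{ks}$.

Enlarge the pieces of all the dusts to pairwise disjoint compact neighborhoods in $B$, still of diameter less than $\delta$. Let $C_k$ be the union of those coming from $Z_k$. In each such neighborhood $P$ choose a point $y_P$. When $Y_\ell\in P\subseteq C_k$, the function $H_k$ is within $\epsilon/2$ of $G_k(Y,y_P,\omega)$, which lies in $\cR(\Omega)$. Lemma~\ref{lem:patch} now gives $\tilde g_0$.
\end{proof}

The functions $\tilde g_k$ may be very large where they are inaccurate. The role of the feed-forward network is to discard these values.

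\begin{lemma}[Substitution]\label{lem:sub}
\leavevmode
\begin{itemize}
\item[(a)] The function $\max_kH_k$ is uniformly within $\epsilon$ of a maximum of $m+1$ elements of $\cR(\Omega)$.
\item[(b)] For signs $\sigma_k\in\{\pm1\}$, the function $\sum_k\sigma_k\rho(H_k)$ is uniformly within $(m+2)\epsilon$ of
\[
\sum_{k=1}^m\sigma_k\rho(g_k)+\rho(g_+)-\rho(g_-)
\]
for some $g_1,\dots,g_m,g_+,g_-\in\cR(\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Use the sets and functions of Lemma~\ref{lem:spare}. Choose continuous $\varphi_k:B\to[0,3]$ equal to $0$ on $Z_k$ and to $3$ outside $C_k$. Put $D_k=\{\varphi_k\ge1\}$. This set is compact, it misses $Z_k$, and $D_k\cup C_k=B$.

(a) Let $F=\max_kH_k$. By damping, there are $g_0,\dots,g_m\in\cR(\Omega)$, all less than $F+\epsilon$ everywhere, with the following properties: $g_0=\tilde g_0$ when $Y_\ell\in\bigcup_kC_k$, and for $k\ge1$, $g_k=\tilde g_k$ when $Y_\ell\in D_k$. At a given point, pick $k$ with $H_k=F$. If $Y_\ell\in D_k$, then $g_k>F-\epsilon$. Otherwise $Y_\ell\in C_k$, and $g_0>F-\epsilon$. Hence $\max(g_0,\dots,g_m)$ is within $\epsilon$ of $F$.

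(b) Let $\Gamma\ge\max_k\|H_k\|_\infty$, and define functions of $Y_\ell$ by
\[
\xi_k=\Gamma\rho(2-\varphi_k),\qquad \zeta_k=\Gamma\rho(\varphi_k-2).
\]
At each point at least one of these two vanishes, so
\begin{multline*}
\rho(H_k)=\rho(H_k-\xi_k)+\rho(H_k-\zeta_k)\\-\rho(H_k-\xi_k-\zeta_k).
\end{multline*}
Let $(c_k^+,c_k^-)=(\zeta_k,\xi_k+\zeta_k)$ if $\sigma_k=1$, and reverse this pair if $\sigma_k=-1$. Put
\[
F_k=\rho(H_k-\xi_k),\qquad F_\pm=\sum_k\rho(H_k-c_k^\pm).
\]
Then $\sum_k\sigma_k\rho(H_k)=\sum_k\sigma_kF_k+F_+-F_-$.

For each of these $m+2$ functions $F$, there are a compact $C\subseteq B$ and a function $g\in\cR(\Omega)$ such that $F=0$ when $Y_\ell\notin C$, and $|\rho(g)-F|<\epsilon$ when $Y_\ell\in C$.
\begin{itemize}
\item For $F_k$, take $C=D_k$ and $g=\tilde g_k-\xi_k$. Outside $D_k$ we have $\xi_k\ge\Gamma$.
\item For $F_\pm$, take $C=\bigcup_kC_k$ and $g=\tilde g_0-c^\pm(Y_\ell)$, where $c^\pm\in C(B)$ equals $c_k^\pm$ on each $C_k$. The $k$th summand of $F_\pm$ vanishes outside $C_k$, since $c_k^\pm\ge\Gamma$ there.
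\end{itemize}
In each case $g<F+\epsilon$ when $Y_\ell\in C$. Damping makes this inequality hold everywhere and leaves $g$ unchanged when $Y_\ell\in C$. For $Y_\ell\notin C$ we then have $0\le\rho(g)<\epsilon$. Thus $|\rho(g)-F|<\epsilon$ everywhere, and summing proves (b).
\end{proof}

\section{Universal Approximation Theorems for a Fixed Feed-Forward Network}
We consider two feed-forward maps with no adjustable parameters. Each reads registers $v_0,v_1,\dots$ and returns one output coordinate:
\begin{align*}
\Phi^{\max}_k(v)&=\max(v_1,\dots,v_k),\\
\Phi^{\mathrm{ReLU}}_k(v)&=v_0+\sum_{l=1}^{2k-1}(-1)^{l-1}\rho(v_l).
\end{align*}
For outputs in $\R^r$ we use $r$ copies on disjoint registers. The embedding dimension in \eqref{eq:embed} is then $d+2+rk$ or $d+2+2rk$, respectively. Errors are measured in the maximum norm on $\R^{n\times r}$.

\begin{theorem}[Uniform Universality]\label{thm:uniform}
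Let $n\ge2$ and $k\ge\min(n-1,d)$. Fix the embedding \eqref{eq:embed} and either of the maps $\Phi_k^{\max}$ and $\Phi_k^{\mathrm{ReLU}}$. For every compact $\mathcal X\subseteq\R^{n\times d}$, every continuous $f:\mathcal X\to\R^{n\times r}$, and every $\epsilon>0$, there are finitely many heads, of key dimension two and value dimension one, such that
\[
\sup_{X\in\mathcal X}\|T(X)-f(X)\|<\epsilon .
\]
In particular, $k=d$ works for every sequence length $n\ge2$.
\end{theorem}

\begin{proof}
Extend $f$ continuously to a cube $K$. Fix a position $i$ and an output coordinate, and write that entry of $f$ as $F(Y,x)$, with $Y=X_{-i}$ and $x=x_i$. Both feed-forward maps are Lipschitz, and Lemma~\ref{lem:heads} lets us choose the register contents independently at each position. It therefore suffices to approximate $F$ with register contents in $\cR(\Omega_0)$.

For $1\le t\le d$, let $\Omega_t=B^{d-t}\times\Omega_0$. Define $F_t$ on $B^d\times\Omega_t$ by
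\begin{multline*}
F_t\big(Y,(y_{t+1},\dots,y_d,x)\big)\\=F(Y_1,\dots,Y_t,y_{t+1},\dots,y_d,x).
\end{multline*}
Put $c=\|F\|_\infty$. We prove two statements by induction on $t$.
\begin{itemize}
\item $F_t$ is a uniform limit of maxima of $t$ elements of $\cR(\Omega_t)$.
\item $F_t+c$ is a uniform limit of sums $\sum_l\pm\rho(g_l)$, with $t$ plus signs, $t-1$ minus signs, and $g_l\in\cR(\Omega_t)$.
\end{itemize}
For $t=1$, (R1) gives $F_1\in\cR(\Omega_1)$, and $F_1+c=\rho(F_1+c)$. For the inductive step, note that $\Omega_t=B\times\Omega_{t+1}$ and that $F_{t+1}$ is obtained from $F_t$ by substituting $y_{t+1}=Y_{t+1}$. Make the same substitution in an approximation of $F_t$ or $F_t+c$. This does not increase the uniform error. Lemma~\ref{lem:sub}, with $\ell=t+1$, then approximates the result as closely as we wish, using one more term in the maximum or one more neuron of each sign.

The case $t=d$ proves the theorem for $k=d$, with $v_0=-c$ in the ReLU version. The generators \eqref{eq:gen} have the same form for $Y^T$ as for $Y$. Applying the argument to $Y^T$ proves the theorem for $k=n-1$. For larger $k$, repeat a term in the maximum or leave the extra ReLU registers at zero.
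\end{proof}

Weaker notions of approximation require even less.

\begin{theorem}[Universality in Probability and in $L^p$]\label{thm:prob}
Let $n\ge2$, let $\mu$ be a Borel probability measure on $\R^{n\times d}$, let $f:\R^{n\times d}\to\R^{n\times r}$ be Borel, and let $\epsilon>0$. Use the embedding \eqref{eq:embed}.
\begin{itemize}
\item[(a)] With $\Phi_1^{\max}$, that is, with no feed-forward network, some choice of heads gives $\mu\{\|T-f\|>\epsilon\}<\epsilon$.
\item[(b)] Suppose that $\mu$ has compact support and $f\in L^p(\mu)$, where $1\le p<\infty$. With $\Phi_2^{\max}$, or with the one-neuron map $\Phi_1^{\mathrm{ReLU}}$, some choice of heads gives $\|T-f\|_{L^p(\mu)}<\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\mu$ is supported on a cube $K$ and that $f$ is continuous. For (a) this follows from the theorems of Lusin and Tietze, and for (b) from the density of continuous functions in $L^p(\mu)$. As before, it suffices to treat one entry $F(Y,x)$ using elements of $\cR(\Omega_0)$.

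Fix $\eta>0$. Cut $[-R,R]$ into short intervals, at points that are not atoms of the law of any entry of $Y$. Remove small open neighborhoods of the cut points, call the remainder $J$, and put $C=J^N$. For small enough neighborhoods, $\mu\{Y\notin C^d\}<\eta$.

The set $C$ is a disjoint union of small boxes. If the intervals are short enough, then on each product $P_1\times\dots\times P_d$ of these boxes, $F$ is within $\eta/2$ of a continuous function of $x$ alone. Combine these functions by Lemma~\ref{lem:patch}, first over $P_1$ in column $1$, then over $P_2$ in column $2$, and so on, with tolerance $\eta/(2d)$ each time. We obtain $g\in\cR(\Omega_0)$ with $|g-F|<\eta$ whenever $Y\in C^d$. This proves (a).

For (b), damp $g$ with $s=\sum_\ell\dist(Y_\ell,C)$, so that $g<F+\eta$ everywhere. With $c=\|F\|_\infty$, the function
\[
\max(g,-c)=-c+\rho(g+c)
\]
is within $\eta$ of $F$ when $Y\in C^d$, and within $2c+\eta$ otherwise. The $p$th power of its $L^p$ error is at most $\eta^p+\eta(2c+\eta)^p$, which tends to zero with $\eta$.
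\end{proof}

We turn to lower bounds, with scalar outputs. A map $\Phi$ is a \emph{maxout unit of rank $M$} if it is a maximum of $M$ affine functions. More generally, $\Phi$ \emph{has $M$ pieces} if at every point it equals one of $M$ fixed affine functions.

Let $m,q\ge1$ satisfy $q\le d$ and $2mq<n$. Read the first $2mq$ rows and first $q$ columns of $X$ as the stacked real and imaginary parts of complex $q\times q$ matrices $U_1,\dots,U_m$. Our target at position $n$ is the real polynomial
\begin{equation}\label{eq:target}
f_*(X)=\operatorname{Re}\prod_{l=1}^m\det U_l .
\end{equation}
For $\vartheta\in\R$, the tuples of unitary matrices with $\prod_l\det U_l=e^{\mathrm i\vartheta}$ form a coset of a compact normal subgroup of $U(q)^m$. Let $\mu_\vartheta$ be the law of $X$ when the tuple is Haar-uniform on this coset and all other entries are zero. Its support lies in $[-1,1]^{n\times d}$, and there $f_*=\cos\vartheta$.

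\begin{theorem}[Lower Bounds for Any Number of Heads]\label{thm:lower}
Let $T$ be any model \eqref{eq:model}, with arbitrary embedding, positional vectors, heads, and weights. Put $\Delta=mq/(m+1)$ and
\[
\epsilon=\sup_{X\in[-1,1]^{n\times d}}|T(X)_n-f_*(X)| .
\]
\begin{itemize}
\item[(a)] If $\Phi$ is affine and $1<\Delta$, then the mean of $|T(X)_n-f_*(X)|$ under $(\mu_0+\mu_\pi)/2$ is at least $1$.
\item[(b)] If $\Phi$ is a maxout unit of rank $M<\Delta$, then $\epsilon\ge1/M$.
\item[(c)] If $\Phi$ has $M$ pieces and $2M<\Delta$, then $\epsilon\ge1/(\sqrt2M^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that \emph{a polynomial in $u_n$ of degree $D<\Delta$ has the same mean under every $\mu_\vartheta$}.

On the supports of these measures $x_n=0$, so every query at position $n$ is constant. The scores of a head are then $a\cdot x_j+c_j$, and its attention weights depend only on $Xa$. Its values are affine in $X$. Consequently, a polynomial of degree $D$ in $u_n$ is a finite sum of terms
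\[
F=\phi(U_1A,\dots,U_mA)\,P(X),
\]
where $\phi$ is continuous, $A$ is a real $q\times D$ matrix, and $P$ is a polynomial of degree at most $D$.

Fix one term. Since $D<q$, there is an orthogonal projection $\Pi$ of rank $q-D$ with $\Pi A=0$. The unitary matrices
\[
V_s=I+(e^{\mathrm is}-1)\Pi,\qquad s\in\R,
\]
satisfy $V_sA=A$ and $\det V_s=e^{\mathrm i(q-D)s}$. Multiplying every $U_l$ on the right by $V_s$ carries $\mu_0$ to $\mu_{\kappa s}$, where $\kappa=m(q-D)$. This operation leaves $\phi$ unchanged and makes $P$ a trigonometric polynomial in $s$ of degree at most $D$. Thus $s\mapsto\int F\,d\mu_{\kappa s}$ is a trigonometric polynomial of degree at most $D$ with period $2\pi/\kappa$. The condition $D<\Delta$ says that $D<\kappa$, so it is constant. This proves the claim.

(a) The output has a common mean $t$ under $\mu_0$ and $\mu_\pi$. Its mean absolute error is at least $(|t-1|+|t+1|)/2\ge1$.

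(b) Write $T(X)_n=\max_sg_s$, with $g_1,\dots,g_M$ affine in $u_n$, and suppose that $\epsilon<1/M$. Put $w_s=1+1/M-g_s$. Then $0<\min_sw_s<2/M$ on the support of $\mu_0$, and $\min_sw_s>2$ on the support of $\mu_\pi$. For positive numbers,
\[
\frac{\min_sw_s}{M}\le\Big(\sum_s\frac1{w_s}\Big)^{-1}\le\min_sw_s .
\]
Hence the polynomial
\[
\prod_sw_s-\frac2M\sum_s\prod_{s'\ne s}w_{s'}
\]
is negative on the first support and positive on the second. Its degree in $u_n$ is at most $M$, which contradicts the claim.

(c) Let $g_1,\dots,g_M$ be the pieces evaluated at $u_n$, and put $Q_t=\prod_s(t-g_s)$. With primes denoting derivatives in $t$,
\[
(Q_t')^2-Q_tQ_t''=\sum_s\prod_{s'\ne s}(t-g_{s'})^2 .
\]
Let $t=\cos\vartheta$. At each point in the support of $\mu_\vartheta$, some $g_s$ is within $\epsilon$ of $t$. Therefore
\[
Q_t^2\le\epsilon^2\big((Q_t')^2-Q_tQ_t''\big)
\]
on that support. Both sides have degree at most $2M$ in $u_n$. Integrate against $\mu_\vartheta$, and use the claim to replace $\mu_\vartheta$ by $\mu_0$. With norms in $L^2(\mu_0)$, we obtain for all $t\in[-1,1]$
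\begin{equation}\label{eq:markov}
\|Q_t\|^2\le\epsilon^2\big(\|Q_t'\|^2+\|Q_t\|\,\|Q_t''\|\big).
\end{equation}
Let $\Lambda=\max_{|t|\le1}\|Q_t\|$, which is positive because $Q_t$ is monic in $t$. Markov's inequality states that $\max|P'|\le M^2\max|P|$ on $[-1,1]$ for real polynomials $P$ of degree at most $M$. Applying it to $\langle Q_t,\psi\rangle$ and its derivative, for unit vectors $\psi\in L^2(\mu_0)$, gives $\|Q_t'\|\le M^2\Lambda$ and $\|Q_t''\|\le M^4\Lambda$. At a maximizing $t$, \eqref{eq:markov} now yields $\Lambda^2\le2\epsilon^2M^4\Lambda^2$.
\end{proof}

Call a class of feed-forward maps \emph{universal}, in one of the three senses above, if models \eqref{eq:model} with $\Phi$ in that class approximate every scalar target in that sense.

\begin{corollary}[Thresholds]\label{cor}
If $d\ge2$ and $n>2d^2$, the least rank at which a maxout unit is universal is exactly
\begin{itemize}
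\item $1$ for approximation in probability,
\item $2$ for approximation in $L^p$, $1\le p<\infty$,
\item $d$ for uniform approximation.
\end{itemize}
For all $n\ge2$ and $d\ge1$, the least $M$ for which maps with $M$ pieces are uniformly universal satisfies
\[
\tfrac14\min\big(d,\lfloor\tfrac{n-1}2\rfloor\big)\le M\le\min(d,n-1).
\]
If $n>2d^2$, then $d/2\le M\le d$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:uniform} and~\ref{thm:prob} give the upper bounds. When $n>2d^2$, apply Theorem~\ref{thm:lower} with $m=q=d$, so that $\Delta=d^2/(d+1)>d-1$. For general $n\ge3$, apply part (c) with $m=1$ and $q=\min(d,\lfloor(n-1)/2\rfloor)$. For $n=2$ the lower bound is trivial.
\end{proof}

\noindent\textbf{Discussion.} The closest upper bound for the model \eqref{eq:model} is that of de Feo \cite{defeo}. For one block, it fixes the number of heads and lets the feed-forward width grow. Theorem~\ref{thm:uniform} shows that these roles can be exchanged. Li et al.\ \cite{li} keep the size of the whole model fixed, but use a special activation and measure error in $L^p$. The lower bounds of Yu et al.\ \cite{yu}, Hsu \cite{hsu}, and Hsu and Xu \cite{hsuxu} trade heads against feed-forward complexity, and impose no restriction once there are enough heads. Theorem~\ref{thm:lower} identifies feed-forward complexity that no number of heads can replace.

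Several ingredients have earlier sources. Spans of ridge functions with restricted directions, and the obstructions to their density, were studied by Lin and Pinkus \cite{linpinkus}. Differentiation in a weight, used in Lemma~\ref{lem:mult}, appears in \cite{leshno}. Lemma~\ref{lem:flat} is in the spirit of Alberti's Lusin theorem for gradients \cite{alberti}, although we control the diameters of the exceptional pieces rather than their measure. Staggered gaps go back to Kolmogorov \cite{kolmogorov}. Furuya, de Hoop, and Peyr\'e \cite{furuya} also treat heads as logarithmic derivatives and apply Stone--Weierstrass. They form products in the feed-forward network, whereas \eqref{eq:series} extracts them from the softmax denominator. Group averaging and the clearing of denominators are standard in the polynomial method \cite{minsky,brs}.

\section{Case Studies and Implications}

\subsection{A Synthetic Target}
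Take $d=64$, $n=8193$, and the polynomial \eqref{eq:target} with $m=q=64$. One attention layer followed by a maximum of $64$ registers attains every positive uniform tolerance on $[-1,1]^{n\times d}$. With a maximum of $63$ affine functions, the error is at least $1/63$, whatever the heads and weights.

Now draw the input from $(\mu_0+\mu_\pi)/2$ and remove the feed-forward network. By Theorem~\ref{thm:prob}, the model can be within $0.01$ of the target with probability $0.99$. By Theorem~\ref{thm:lower}, its mean absolute error is still at least $1$, which is the error of the zero function. Large errors on rare inputs are therefore unavoidable for such a model. With one neuron, the mean error can be made arbitrarily small.

\subsection{Activations, Masks, and Normalization}
GELU, SiLU, and softplus each differ from $\rho$ by a bounded function. For such an activation $\sigma$, the function $\sigma(\Lambda t)/\Lambda$ tends uniformly to $\rho(t)$ as $\Lambda\to\infty$. The ReLU statements of Theorems~\ref{thm:uniform} and~\ref{thm:prob} thus hold for these activations with the same numbers of neurons, after rescaling the weights.

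The constructions also allow masks. Suppose that position $i$ attends only to a set $J_i\supseteq\{1,i\}$, and consider the positions with $|J_i|\ge2$. In the proof of Lemma~\ref{lem:heads}, multiply $t_j$ by the indicator of $j\in J_i$. The resulting versions of \eqref{eq:exps} are still closed under multiplication, have no common zero, and determine $i$, $x_i$, and $(a\cdot x_j)_{j\in J_i}$. So Theorems~\ref{thm:uniform} and~\ref{thm:prob} hold at these positions for targets that depend only on visible tokens. This covers causal attention at every position after the first.

The softmax denominator is essential, as a Borsuk--Ulam argument in the style of Wagstaff et al.\ \cite{wagstaff} shows. Suppose that softmax is replaced by a continuous entrywise function of the scores. Flatten two disjoint groups of non-query tokens into $\xi,\zeta\in\R^s$, where $s=d\lfloor(n-1)/2\rfloor$, and fix the remaining tokens. The registers then have the form $G_1(\xi)+G_2(\zeta)$. If there are fewer than $s$ registers, some unit vector satisfies $G_1(\xi)=G_1(-\xi)$. The inputs $(\xi,\xi)$ and $(-\xi,\xi)$ then give the same registers, while the target $\langle\xi,\zeta\rangle$ takes the values $1$ and $-1$. Without normalization, the number of registers must grow linearly with $n$.

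\subsection{Limits and Considerations}
Theorems~\ref{thm:uniform} and~\ref{thm:prob} are existence results in exact arithmetic. They give no bound on the number of heads or the attention weights, and the constructions rely on large cancellations. They make no claim about training. Theorem~\ref{thm:lower} concerns one layer with a linear embedding and additive positional vectors. It does not cover rotary encodings or layer normalization.

The uniform threshold is exact for maxout rank on long sequences, and exact up to constants for the number of pieces. For the number of ReLU neurons a gap remains. A ReLU network with $m$ neurons has at most $2^m$ pieces. Hence, for scalar outputs and $n>2d^2$, the least sufficient number of neurons lies between $\log_2d-1$ and $2d-1$. We have not determined its order of growth.

\section{Conclusion}
A single-layer Transformer remains a universal approximator when its embedding and feed-forward network are fixed in advance and only its heads vary. The feed-forward network needs to do very little, but it cannot be omitted: it suppresses the large errors that attention necessarily makes on exceptional inputs. One ReLU neuron per output controls these errors on average. Controlling them at every input of a long sequence requires a number of affine pieces proportional to the token dimension, and a maximum of $d$ terms is enough.

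\end{document}
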